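\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{{\rm D}_{\rm TV}}
\newcommand{\KL}{{\rm D}_{\rm KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bo}{B^{\circ}}
\newcommand{\dif}{\,\mathrm{d}}

\title{The Price of Non-Stationarity for Graph Convolutional Networks on Inductive Node Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph convolutional network (GCN) is often used on nodes that arrive after training. Tang and Liu (2025) bound its generalization gap using a discrepancy $\Delta$ that measures non-stationarity, a second dependence term, two mixing matrices, and the squared Frobenius norm $n\Phi$ of the normalized adjacency matrix. We determine how far such bounds can be improved. The mixing matrices and the second term can be removed for every process, graph and depth, provided that $\Delta$ is replaced by $\sqrt{\Delta}$. Under their assumptions this square root is necessary. For smooth bounded losses we find the worst-case asymptotic gap at every depth, up to constants. It is $\Delta\sqrt{\log(e+\Phi/\Delta)}$ for one layer, $\Delta+\Phi$ for two, $\Delta+\sqrt{\min(\Delta,\Phi)}+\Phi^{2/3}$ for three, and $\sqrt{\Delta}+\Phi^{2/3}$ for four or more. Without a graph the answer is $\Delta$, so graph convolution provably amplifies non-stationarity. The square roots come from a three-layer ReLU network with weights of norm one that lets each node look up its label in a table stored at a later node.
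\end{abstract}

\section{Introduction}

Graph neural networks compute the representation of a node by repeatedly combining it with those of its neighbors \citep{Scarselli2009}. The graph convolutional network (GCN) of \citet{Kipf2017} weights each edge by the inverse geometric mean of the degrees of its endpoints. In many applications the graph keeps growing, and a trained model has to classify nodes that did not exist during training \citep{Hamilton2017}. The data of a node may then depend on everything that arrived before it.

Most generalization theory for node classification avoids this dependence. Transductive analyses fix the data and randomize the split \citep{Esser2021,Tang2023}. Recent inductive analyses use many independent graphs \citep{Vasileiou2025}, or one graph with i.i.d.\ latent positions \citep{Keriven2026}. The closest work to ours is that of \citet{Tang2025}, who allow dependent and non-identically distributed nodes. Their PAC-Bayesian bounds for one and two layers contain the discrepancy $\Delta$ of \citet{Kuznetsov2015}, which is the average distance between the conditional laws of the training nodes and that of the new node. Without a graph, $\Delta$ is the whole price of non-stationarity. Their bounds also contain a second dependence term and two mixing matrices, and their two-layer bound adds the term $\Phi=\|\hat A\|_{\rm F}^2/n$. They suggest that graph data may therefore be harder than ordinary data, and they ask whether such terms can be avoided. We know of no lower bound that addresses this.

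In this work we find the best bounds that can be stated in terms of $\Delta$ and $\Phi$. We first prove a bound for every depth that has no mixing matrix and no second dependence term. It depends on the process only through $\sqrt\Delta$, and we show that this is optimal for Lipschitz losses. For smooth losses the answer depends on the depth, and we prove matching upper and lower bounds for every entry of Table~\ref{tab}. The lower bounds use one fixed network, so they do not come from overfitting the weights. The mechanism is that a node of high degree arrives after its neighbors, and its feature carries their labels back to them through the convolution.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
depth $k$ & with self-loops ($B=\tilde A$) & without self-loops ($B=\hat A$)\\
\midrule
$1$ & $\Delta\sqrt{\log(e+\Phi/\Delta)}$ & $\Delta\sqrt{\log(e+\Phi/\Delta)}$\\
$2$ & $\Delta+\Phi$ & $\Delta+\Phi$\\
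$3$ & $\Delta+\sqrt{\min(\Delta,\Phi)}+\Phi^{2/3}$ & $\Delta+\Phi^{2/3}$\\
$\ge4$ & $\sqrt\Delta+\Phi^{2/3}$ & $\Delta+\Phi^{2/3}$\\
\bottomrule
\end{tabular}
\caption{The function $\psi_k(\Delta,\Phi)$, with $\psi_1(0,\Phi)=0$. It is the order of the worst-case generalization gap as $n\to\infty$, for smooth bounded losses and a new node that attaches like a random training node.}
\label{tab}
\end{table}

Section~\ref{sec:pre} gives the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:dis} discusses their limits. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations of Probability Theory and Information Theory}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\one$ is the all-ones vector. The total variation distance is $\TV$, and the Kullback--Leibler divergence is $\KL$.

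The data points $S_t=(X_t,Y_t)$, $t\in[n+1]$, lie in $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\R^d$ and $\mathcal Y$ is finite. Their joint law is arbitrary. We put $S=(S_1,\dots,S_n)$, and $s^{j\leftarrow s'}$ is the sequence $s$ with its $j$-th entry replaced by $s'$. Let $p_t$ be the conditional law of $S_t$ given $S_1,\dots,S_{t-1}$. For a fixed law $\pi$ on $\mathcal Z$, define the random variables
\[
\Delta=\frac1n\sum_{t=1}^n\TV(p_t,p_{n+1}),\qquad
\Delta_\pi=\TV(p_{n+1},\pi)+\frac1n\sum_{t=1}^n\TV(p_t,\pi).
\]
The first appears in Theorems~3.3 and~3.4 of \citet{Tang2025}, and the second in their Corollary~3.1. We always have $\Delta\le\Delta_\pi$, with equality if $p_{n+1}=\pi$.

\subsection{Notations of Graph Convolutional Networks and Problem Setting}

We use the setting of \citet{Tang2025}, extended to any depth. Fix a simple graph on $[n]$ with no isolated node and with adjacency matrix $A$. If the graph is random, all laws are conditional on it. The two normalizations are
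\[
\tilde A_{ij}=\frac{A_{ij}+1\{i=j\}}{\sqrt{(\deg i+1)(\deg j+1)}},\qquad
\hat A_{ij}=\frac{A_{ij}}{\sqrt{\deg i\,\deg j}},
\]
and we put $\Phi=\|\hat A\|_{\rm F}^2/n\in(0,1]$. Throughout, $B$ is either $\tilde A$ or $\hat A$. In both cases $B$ is symmetric and entrywise nonnegative, and $\|B\|\le1$.

Let $\phi$ be the ReLU function. The GCN of depth $k$ with weights $w=(W_1,\dots,W_k)$ computes
\[
H^0=X,\qquad H^l=\phi(BH^{l-1}W_l)\quad(1\le l<k),\qquad f=BH^{k-1}W_k\in\R^{n\times K}.
\]
Here $X$ has rows $X_1,\dots,X_n$, and the widths are arbitrary. An activation after the last layer can be regarded as part of the loss. The empirical risk is $\widehat R(w)=\frac1n\sum_j\ell(f_j,Y_j)$.

The new node comes with aggregation coefficients $a\in\R^{n+1}$. Let $B^+$ be $B$ with $a$ appended as last row and column. The prediction $f^+$ is row $n+1$ of the output of the network run on $B^+$ and $X_1,\dots,X_{n+1}$. The generalization gap is
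\[
\mathcal E(w)=\E\big[\ell(f^+,Y_{n+1})\mid S\big]-\widehat R(w).
\]
The new node is a \emph{twin} of node $j$ if $a_j=0$, $a_{n+1}=B_{jj}$, and $a_m=B_{jm}$ for all other $m$. The auxiliary distribution of \citet{Tang2025} makes it the twin of a uniformly random node. We denote by $\eta$ the total variation distance between that distribution and the true law of $a$.

\subsection{Assumptions}

The first three assumptions are made by \citet{Tang2025} and hold throughout this paper. We set their constants to one. Since $\phi$ is positively homogeneous, other constants reduce to this case by rescaling.

\begin{assumption}\label{as:norm}
$\|x\|\le1$ for all $x\in\mathcal X$, and $\|W_l\|\le1$ for all $l$.
\end{assumption}
\begin{assumption}\label{as:loss}
The loss takes values in $[0,1]$ and is $1$-Lipschitz in its first argument.
\end{assumption}
\begin{assumption}\label{as:ind}
Given the graph, $a$ is independent of $S_1,\dots,S_{n+1}$.
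\end{assumption}

The next assumption is used only where it is stated. Up to a constant factor, it holds for the softmax error $1-{\rm softmax}(z)_y$ and for the Brier score.

\begin{assumption}\label{as:smooth}
The gradient of $\ell(\cdot,y)$ exists and is $1$-Lipschitz for every $y$.
\end{assumption}

\section{Main Results}\label{sec:main}

In each upper bound, $P$ is a prior on the weights that does not depend on the data, and $\delta\in(0,1)$. The bound holds with probability at least $1-\delta$, simultaneously for all posteriors $Q$. We abbreviate $\Lambda=\KL(Q\|P)+\log(8n/\delta)$. Lower bounds have the following form.

\begin{definition}\label{def}
Let $\varepsilon,\nu\in(0,1]$. A gap $g$ is \emph{attained at} $(\varepsilon,\nu)$ if there are a loss, a network $w$, a law $\pi$, and a sequence of graphs and processes with $n\to\infty$, such that $\eta=0$, $p_{n+1}=\pi$, $\Phi\le\nu$, and
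\[
\mathbb P\big(\Delta\le\varepsilon\ \text{ and }\ \mathcal E(w)\ge g\big)\to1 .
\]
\end{definition}

The loss, the network and $\pi$ do not depend on $n$. Taking $P=Q$ to be the point mass at $w$ shows that no valid upper bound can be asymptotically smaller than $g$ on these instances.

\subsection{PAC-Bayesian Bounds without Mixing Conditions}

We begin with a general result for losses that depend on the whole sequence.

\begin{theorem}\label{thm:gen}
For $j\in[n]$, let $\ell_j(w,\cdot):\mathcal Z^n\to[0,1]$. Suppose that for $m\ne j$, changing the $m$-th entry changes $\ell_j$ by at most $C_{jm}$, where $C$ is a nonnegative matrix with $\|C\|\le\kappa$. Define
\begin{equation}\label{eq:G}
G(w)=\frac1n\sum_{j=1}^n\Big[\int\ell_j(w,S^{j\leftarrow s})\,p_{n+1}(\mathrm ds)-\ell_j(w,S)\Big].
\end{equation}
Then, for every process,
\[
\E_{w\sim Q}G(w)\le5\Delta+31\kappa\sqrt\Delta+(1+2\kappa)\sqrt{\frac{\KL(Q\|P)+\log(2/\delta)}{n}} .
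\]
If all row and column sums of $C$ are at most $\kappa'$, the first two terms may be replaced by $(1+18\kappa')\Delta$.
\end{theorem}

For $C=0$ this is the martingale argument of \citet{Kuznetsov2015}. For i.i.d.\ data, sums of the form \eqref{eq:G} are familiar from algorithmic stability \citep{Bousquet2020}. The difficulty here is that $\ell_j$ depends on the future. \citet{Tang2025} average over the true future and apply the concentration inequality of \citet{Kontorovich2017}, which introduces their mixing matrices. We average instead over a fictitious i.i.d.\ future, whose law is updated at times $2,4,8,\dots$.

\begin{theorem}\label{thm:all}
Put $\Phi_1=0$, $\Phi_2=\Phi$, and $\Phi_k=\Phi^{2/3}$ for $k\ge3$. For every graph, process and depth $k$,
\[
\E_{w\sim Q}\,\mathcal E(w)\le\eta+67\sqrt\Delta+C_k\Phi_k+5\sqrt{\frac{\KL(Q\|P)+\log(2/\delta)}{n}},
\]
where $C_k$ depends only on $k$. If the row sums of $B$ are at most $\varrho$, then $67\sqrt\Delta$ may be replaced by $(1+36\varrho^k)\Delta$.
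\end{theorem}

The terms $\eta$ and $\Phi_2$ are those of \citet{Tang2025}. Their sampling term carries the Frobenius norm of $B$ and the norm of a mixing matrix $\mathbf\Gamma$, and either can make it vacuous. The former has order $\sqrt n$ on every graph of bounded degree. The latter is at least $\sqrt n$ for an equal mixture of two i.i.d.\ processes with disjoint supports. For this mixture $\Delta\le1/n$, so Theorem~\ref{thm:all} gives $\eta+O(\sqrt{\Lambda/n})$ for one layer on any graph.

The second statement of the theorem shows that the price is linear in $\Delta$ when adjacent nodes have comparable degrees. On general graphs it is not.

\begin{proposition}\label{pro:lip}
There is an absolute constant $c>0$ such that, for $k=1$, $B=\tilde A$ and every $\varepsilon\in(0,1]$, the gap $c\sqrt\varepsilon$ is attained at $(\varepsilon,1)$.
\end{proposition}

Thus Assumptions~\ref{as:norm}--\ref{as:ind} allow nothing better than $\sqrt\Delta$. The example uses many classes and a non-smooth loss. All remaining lower bounds use labels $\pm1$, a single logit, and the smooth loss
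\begin{equation}\label{eq:sig}
\ell(z,y)=\frac1{1+e^{y(z-\theta)}} .
\end{equation}
The threshold $\theta$ is zero except in the example for the term $\Phi^{2/3}$.

\subsection{Optimal Bounds for One-Layer GCN}

\begin{theorem}\label{thm:one}
Let $k=1$. There are absolute constants $C,c>0$ with the following properties.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:smooth}, for every graph, process and fixed law $\pi$,
\[
\E_{w\sim Q}\,\mathcal E(w)\le\eta+C\Delta_\pi\sqrt{\log(e+\Phi/\Delta_\pi)}+C\sqrt{\Lambda/n}.
\]
\item[(b)] For all $\varepsilon,\nu\in(0,1]$, the gap $c\,\varepsilon\sqrt{\log(e+\nu/\varepsilon)}$ is attained at $(\varepsilon,\nu)$, with scalar features and the loss \eqref{eq:sig}.
\end{itemize}
\end{theorem}

Part (b) confirms the suggestion of \citet{Tang2025} that graph data are harder. No bound of the form $\eta+C\Delta+o(1)$ holds, whatever the constant $C$. Part (a) shows that for one layer the extra factor is at most of order $\sqrt{\log(e+1/\Delta_\pi)}$.

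The example consists of stars with $m$ leaves, where each center arrives after its leaves. A center departs from $\pi$ only in the rare event that all its leaves have label $+1$. One such departure moves $m$ predictions in the right direction, each by about $1/\sqrt m$. Each unit of discrepancy therefore lowers the training loss by about $\sqrt m$ units.

\subsection{Optimal Bounds for Multi-Layer GCN}

\begin{theorem}\label{thm:deep}
Let $k\ge2$, and let $\psi_k$ be as in Table~\ref{tab}.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:smooth}, for every graph, process and fixed law $\pi$,
\[
\E_{w\sim Q}\,\mathcal E(w)\le\eta+C\psi_k(\Delta_\pi,\Phi)+C\sqrt{\Lambda/n},
\]
where $C$ depends only on $k$ and the output dimension $K$.
\item[(b)] For all $\varepsilon,\nu\in(0,1]$, the gap $c_k\psi_k(\varepsilon,\nu)$ is attained at $(\varepsilon,\nu)$ with the loss \eqref{eq:sig}, where $c_k>0$ depends only on $k$.
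\end{itemize}
\end{theorem}

For two layers and a smooth loss, the second dependence term and the mixing matrices of \citet{Tang2025} are thus unnecessary, while $\Delta$ and $\Phi$ are both necessary. Their term $\Phi$ does not extend to deeper networks, where the right order is $\Phi^{2/3}$.

With self-loops there are two further transitions. When $\Phi$ and $\Delta$ are comparable, the gap has order $\Delta$ at depths one and two, and order $\sqrt\Delta$ from depth three on. When $\Phi\to0$, it has order $\Delta$ up to depth three, and order $\sqrt\Delta$ from depth four on. The reason is that a fraction $\Delta$ of the nodes can send a common message of norm $\sqrt\Delta$ to almost all the others. With one ReLU layer, a recipient cannot extract its own label from that message (Lemma~\ref{lem:relu}). With two ReLU layers it can, by using its own feature as an address.

The upper bounds in Theorems~\ref{thm:one} and~\ref{thm:deep} do not depend on the feature dimension or the widths. When the feature dimension is fixed, they also hold with the smaller quantity $\Delta$.

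\begin{corollary}\label{cor}
Under Assumption~\ref{as:smooth}, for every depth $k\ge1$, graph and process,
\[
\E_{w\sim Q}\,\mathcal E(w)\le\eta+C\psi_k(\Delta,\Phi)+C\sqrt{\Lambda/n}+C'\Big(\frac{\log n}{n}\Big)^{1/(d+2)} .
\]
Here $C$ depends only on $k$ and $K$, and $C'$ also depends on $d$ and $|\mathcal Y|$.
\end{corollary}

Together with the lower bounds, this establishes Table~\ref{tab}.

\section{Discussion and Conclusion}\label{sec:dis}

We have determined the worst-case inductive generalization gap of a GCN in terms of the discrepancy and the Frobenius norm. The following points remain open.
\begin{itemize}
\item \textbf{Problem setting.} As in \citet{Tang2025}, existing edges keep their weights when the new node arrives. The lower bounds $\Phi$ and $\Phi^{2/3}$ rely on this convention, and renormalizing may change these terms. The logarithmic and square-root lower bounds in Table~\ref{tab} do not rely on it. In those examples the risk on the new node is exactly $1/2$, however the node attaches.
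\item \textbf{Dimension.} The square-root examples use dimensions that are exponential in the size of a connected component, although independent of $n$. They rule out better dimension-free bounds, but they do not settle the rate for small $d$. We also do not know whether the last term of Corollary~\ref{cor} can be removed.
\item \textbf{Smoothness.} Proposition~\ref{pro:lip} shows that Theorem~\ref{thm:one}(a) fails without Assumption~\ref{as:smooth}. For non-smooth losses with a fixed number of classes, we have not determined the rates at depths one and two.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Auxiliary Results}

Let $\Bo$ be $B$ with its diagonal set to zero. Let $b_j$ be its $j$-th column, and put $\beta_j=\|b_j\|$. Since $0\le\Bo\le\hat A$ entrywise,
\[
\|\Bo\|\le1,\qquad 0<\beta_j\le1,\qquad\sum_j\beta_j^2=\|\Bo\|_{\rm F}^2\le n\Phi .
\]
Induction on $l$ gives $H^l(0)=0$ and
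\begin{equation}\label{eq:lip}
\|H^l_j(X)-H^l_j(X')\|\le\sum_m(B^l)_{jm}\|X_m-X'_m\|,\qquad
\|H^l(X)-H^l(X')\|_{\rm F}\le\|X-X'\|_{\rm F}.
\end{equation}
The same holds for $f$, with $l=k$.

We use the following standard facts \citep{Boucheron2013}. Let $F$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. If $F$ is real, then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\|c\|^2/8}$ for all $\lambda$ (McDiarmid). If $F$ is vector-valued, then $\E\|F-\E F\|^2\le\|c\|^2/2$ (Efron--Stein). The first bound also holds for a martingale whose $i$-th increment lies, given the past, in an interval of length $c_i$ (Azuma--Hoeffding).

We also use two contraction inequalities, where the $\sigma$'s are independent uniform signs. If each $h_j:\R^K\to\R$ is $1$-Lipschitz, then \citep{Maurer2016}
\begin{equation}\label{eq:maurer}
\E\sup_u\sum_j\sigma_jh_j(F_j(u))\le\sqrt2\,\E\sup_u\sum_j\sum_{o=1}^K\sigma_{jo}F_{jo}(u).
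\end{equation}
If $|g_j(u)-g_j(u')|\le|h_j(u)-h_j(u')|$ for all $j,u,u'$, then for every function $g_0$ \citep{Meir2003},
\begin{equation}\label{eq:mz}
\E\sup_u\Big[g_0(u)+\sum_j\sigma_jg_j(u)\Big]\le\E\sup_u\Big[g_0(u)+\sum_j\sigma_jh_j(u)\Big].
\end{equation}
The next lemma is the usual change of measure for sub-Gaussian variables; see \citet{Hellstrom2020}.

\begin{lemma}\label{lem:pb}
Suppose that $\E e^{\lambda N(w)}\le e^{\lambda^2v/8}$ for all $\lambda\in\R$ and all $w$. Then with probability at least $1-\delta$, every $Q$ satisfies $\E_QN\le\sqrt{v(\KL(Q\|P)+\log(2/\delta))}$.
\end{lemma}
\begin{proof}
Take $\lambda=g\sqrt{2/v}$ and average over a standard Gaussian $g$. This gives $\E e^{N^2/v}\le\sqrt2$. By Markov's inequality, $\E_Pe^{N^2/v}\le2/\delta$ with probability at least $1-\delta$. The Donsker--Varadhan inequality gives $\E_QN^2/v\le\KL(Q\|P)+\log(2/\delta)$, and Jensen's inequality finishes the proof.
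\end{proof}

In all upper bounds on $G$ below, $p_t$ may be the law of $S_t$ given $\mathcal F_{t-1}$, for any filtration $(\mathcal F_t)$ to which the process is adapted.

\subsection{Proof of Theorem~\ref{thm:gen}}

\paragraph{Reference laws.} Let $I_r=[2^r,2^{r+1})\cap[n]$ for $0\le r\le\log_2n$. Put $E_r=\sum_{t\in I_r}\TV(p_t,p_{n+1})$, so that $\sum_rE_r=n\Delta$. Define
\[
q_0=p_1,\qquad q_r=2^{1-r}\sum_{t\in I_{r-1}}p_t\quad(r\ge1).
\]
Then $q_r$ is $\mathcal F_{t-1}$-measurable for every $t\in I_r$, and $q_1=q_0$. By convexity, $\TV(q_r,p_{n+1})\le2^{1-r}E_{r-1}$ for $r\ge1$. Put $\tau_t=\TV(p_t,q_r)$ for $t\in I_r$. The triangle inequality gives
\begin{equation}\label{eq:ref}
\sum_t\tau_t\le3n\Delta,\qquad 2^r\,\TV(q_r,q_{r-1})\le2E_{r-1}+4E_{r-2}\le4n\Delta\quad(r\ge2).
\end{equation}

\paragraph{Decomposition.} Fix $w$. For $s\in\mathcal Z^n$, let
\[
\xi_j(s)=\int\ell_j(s^{j\leftarrow s'})\,p_j(\mathrm ds')-\ell_j(s).
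\]
Here $p_j$ keeps its realized value, so $\xi_j$ is an $\mathcal F_{j-1}$-measurable random function with $|\xi_j|\le1$. Changing $s_j$ changes it by at most $1$, and changing another entry $s_m$ changes it by at most $2C_{jm}$. Also $nG\le n\Delta+\sum_j\xi_j(S)$. For a law $q$, define
\[
V_t(q)=\int\sum_{j\le t}\xi_j(S_1,\dots,S_t,s_{t+1},\dots,s_n)\prod_{m>t}q(\mathrm ds_m).
\]
Since $V_0=0$ and $V_n=\sum_j\xi_j(S)$,
\begin{equation}\label{eq:tel}
\sum_j\xi_j(S)=\sum_r\sum_{t\in I_r}\big[V_t(q_r)-V_{t-1}(q_r)\big]+\sum_{r\ge2}\big[V_{2^r-1}(q_r)-V_{2^r-1}(q_{r-1})\big].
\end{equation}

\paragraph{The first sum.} Let $t\in I_r$. Fix the first $t-1$ entries at $S_1,\dots,S_{t-1}$, and integrate the entries after $t$ against $q_r$. This turns $\xi_t$ and $\sum_{j<t}\xi_j$ into $\mathcal F_{t-1}$-measurable functions $u_t$ and $g_t$ of the $t$-th entry. We have $\int u_t\dif p_t=0$ and
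\[
V_t(q_r)-V_{t-1}(q_r)=\Big[u_t(S_t)+g_t(S_t)-\int g_t\dif p_t\Big]+\int g_t\dif(p_t-q_r).
\]
Let $c_t=\sum_jC_{jt}$, so that $\|c\|\le\kappa\sqrt n$. The oscillations of $u_t$ and $g_t$ are at most $1$ and $2c_t$. The brackets are therefore martingale differences, and their sum $N(w)$ satisfies Lemma~\ref{lem:pb} with $v=n(1+2\kappa)^2$. Since $\tau_t\le1$, the remaining terms add up to at most
\[
2\sum_tc_t\tau_t\le2\kappa\sqrt n\sqrt{3n\Delta}\le3.5\,\kappa n\sqrt\Delta .
\]

\paragraph{The second sum.} Its $r$-th term is at most $2^{r+1}$. Changing the law of one entry at a time shows that it is also at most
\begin{equation}\label{eq:switch}
2\,\TV(q_r,q_{r-1})\sum_{j<2^r}\sum_mC_{jm}\le\frac{8n\Delta}{2^r}\,\kappa\sqrt{2^rn}.
\end{equation}
Use the first bound when $2^r\le n\Delta$ and the second otherwise. The two geometric series add up to at most $4n\Delta+27.5\,\kappa n\sqrt\Delta$.

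Hence $G(w)\le5\Delta+31\kappa\sqrt\Delta+N(w)/n$, and Lemma~\ref{lem:pb} proves the first claim. If the row and column sums are at most $\kappa'$, then $2\sum_tc_t\tau_t\le6\kappa'n\Delta$. By \eqref{eq:ref}, the left sides of \eqref{eq:switch} then add up to at most $12\kappa'n\Delta$. This proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

From now on, $\ell_j(w,s)=\ell(f_j,y_j)$ is the loss of node $j$ when the data are $s$. By \eqref{eq:lip}, Theorem~\ref{thm:gen} applies with $C=2B^k$, $\kappa=2$ and $\kappa'=2\varrho^k$. It remains to prove that
\begin{equation}\label{eq:twin}
\mathcal E(w)\le\eta+C_k\Phi_k+G(w).
\end{equation}
By Assumption~\ref{as:ind}, at a cost of $\eta$ we may take the new node to be the twin of a uniformly random node $j$, chosen independently of the data.

Fix $j$, and let $B^-$ be $B^+$ with row and column $j$ set to zero. The network on $B^-$ outputs $f_j(X^{j\leftarrow X_{n+1}})$ at node $n+1$. Write $H^{\pm,l}$ for the hidden states on $B^\pm$. We have $\|H_i^{-,l}\|\le((B^-)^l\one)_i$ and
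\[
B^+H^{+,l}-B^-H^{-,l}=B^+(H^{+,l}-H^{-,l})+(B^+-B^-)H^{-,l}.
\]
By induction, the two outputs at node $n+1$ differ by at most $\big(((B^+)^k-(B^-)^k)\one\big)_{n+1}$. This is the total weight of the walks of length $k$ in $B^+$ that start at $n+1$ and visit $j$.

Now identify $n+1$ with $j$. Since $B^+_{j,n+1}=0$, each such walk of positive weight becomes a walk of equal weight in $B$ that starts at $j$, leaves $j$, and returns. Each image has at most $2^k$ preimages. Splitting at the first departure and the first return bounds the difference by
\[
2^k\sum_{l_1+l_2+l_3=k-2}B_{jj}^{l_1}\,(b_j^\top B^{l_2}b_j)\,(B^{l_3}\one)_j\le k2^k\beta_j^2u_j,\qquad u=\sum_{l=0}^{k-2}B^l\one .
\]
For $k=1$ we have $u=0$, and for $k=2$ we have $u=\one$. This gives \eqref{eq:twin} in these two cases. For $k\ge3$ we use that the loss is bounded and that $\|u\|\le k\sqrt n$. H\"older's inequality gives
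\[
\frac1n\sum_j\min(1,\beta_j^2u_j)\le\frac1n\sum_j(\beta_j^2)^{2/3}(u_j^2)^{1/3}\le k^{2/3}\Phi^{2/3},
\]
which proves \eqref{eq:twin}. \qed

\subsection{Proof of Proposition~\ref{pro:lip}}

All our lower bounds are built from finite examples. A \emph{gadget} consists of a graph on $n_0$ nodes, a loss, a network, and a process with $p_{n_0+1}=\pi$, where the new node is a uniformly random twin. Its parameters are $\varepsilon_0=\E\Delta$, $\nu_0=\Phi$ and $\gamma_0=\E\,\mathcal E(w)$.

\begin{lemma}\label{lem:gadget}
If a gadget has $\gamma_0>0$, then the gap $\frac{\gamma_0}4\min(1,\varepsilon/\varepsilon_0,\nu/\nu_0)$ is attained at $(\varepsilon,\nu)$. Here $\varepsilon/0=\infty$.
\end{lemma}
\begin{proof}
Let $\lambda=\frac12\min(1,\varepsilon/\varepsilon_0,\nu/\nu_0)$. Take $N$ disjoint copies of the gadget with independent data, arriving one after another. Add a disjoint clique of $\lceil Nn_0(1-\lambda)/\lambda\rceil$ nodes. The data of the clique and of the new node are i.i.d.\ with law $\pi$, independently of the copies.

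Each of $\Delta$, $\Phi$ and $\mathcal E(w)$ is the size-weighted average of its values on these parts. On the clique, $\Delta=0$ and $\Phi\to0$ as $N\to\infty$. Its gap tends to zero in probability, by Theorem~\ref{thm:all} applied to $\ell$ and to $1-\ell$. By the law of large numbers, $(\Delta,\Phi,\mathcal E(w))\to\lambda(\varepsilon_0,\nu_0,\gamma_0)$ in probability.
\end{proof}

To prove the proposition, take a star with $m=\max(4,\lceil1/\varepsilon\rceil)$ leaves, whose center arrives last. Let $\mathcal Y=\mathbb F_2^{m+1}$. Index the coordinates of features and outputs by $\mathcal Y$, let $W_1$ be the identity, and put
\[
\ell(z,y)=\min\Big(1,\ \big\|(z_v)_{v:\langle v,y\rangle=1}\big\|\Big).
\]
Under $\pi$ the feature is zero and the label is uniform. The leaves are i.i.d.\ with law $\pi$. The center has a uniform label and feature $e_v$, where $v\ne0$ is orthogonal to all $m$ leaf labels. Thus $\varepsilon_0=1/(m+1)\le\varepsilon$.

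Every leaf, and every twin of a leaf, has output $be_v$, where $b=1/\sqrt{2(m+1)}\ge1/(2\sqrt m)$. A leaf has loss $0$, while its twin has expected loss $b/2$. The center has loss at most $1/(m+1)$. Therefore
\[
\gamma_0\ge\frac1{m+1}\Big(\frac{\sqrt m}4-\frac1{m+1}\Big)\ge\frac{c}{\sqrt m},
\]
and Lemma~\ref{lem:gadget} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

We first reduce the upper bounds to a question about corrupted i.i.d.\ samples. The reduction uses sequential maximal coupling, as in \citet{Marton1996}. From now on, let
\[
\xi_j(s)=\int\ell_j(w,s^{j\leftarrow s'})\,\pi(\mathrm ds')-\ell_j(w,s).
\]
Let $\tilde S\sim\pi^{\otimes n}$. Let $M_t(w)$ be the supremum of $\sum_j\xi_j(s)$ over all $s$ that differ from $\tilde S$ in at most $t$ entries. Note that $\E M_0=0$.

\begin{lemma}\label{lem:red}
Let $k\ge1$, and suppose that $\E M_t(w)\le C_0\,n\,\psi_k(t/n,\Phi)$ for all $w$ and all $t\in[n]$. Then with probability at least $1-\delta$, every $Q$ satisfies
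\[
\E_QG\le C\psi_k(\Delta_\pi,\Phi)+C\sqrt{\Lambda/n},
\]
where $C$ depends only on $C_0$.
\end{lemma}
\begin{proof}
At each time $i$, use fresh randomness to draw $\tilde S_i$ so that, given the past, $(S_i,\tilde S_i)$ is a maximal coupling of $p_i$ and $\pi$. Then $\tilde S\sim\pi^{\otimes n}$. Let $t^*$ be the number of indices with $S_i\ne\tilde S_i$. Since $1+(e-1)x\le e^{2x}$ for $x\ge0$, we have $\E\exp(t^*-2\sum_i\TV(p_i,\pi))\le1$. So with probability at least $1-\delta/2$,
\[
t^*\le2n\Delta_\pi+\log(2/\delta).
\]
By the definition of $M_t$, we also have $nG(w)\le n\Delta_\pi+M_{t^*}(w)$.

Changing the $i$-th entry changes $\sum_j\xi_j$ by at most $c_i=1+4(B^k\one)_i$, and $\|c\|\le5\sqrt n$. The same constants work for $M_t$ as a function of $\tilde S$. Indeed, when $\tilde S_i$ changes, any admissible $s$ can be kept admissible by changing at most its $i$-th entry. Apply Lemma~\ref{lem:pb} to $M_t-\E M_t$ and take a union bound over $0\le t\le n$. With probability at least $1-\delta/2$, all $t$ and $Q$ satisfy
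\[
\E_QM_t\le C_0\,n\,\psi_k(t/n,\Phi)+5\sqrt{n\Lambda}.
\]
Every entry of Table~\ref{tab} is nondecreasing in its first argument and satisfies
\begin{equation}\label{eq:psi}
\psi_k(2x,\Phi)\le2\psi_k(x,\Phi),\qquad\psi_k(x+y,\Phi)\le\psi_k(x,\Phi)+y+\sqrt y .
\end{equation}
For $k=1$ this follows because $\psi_1(x,\Phi)/x$ decreases in $x$ and $\log(e+1/y)\le1+1/y$. Moreover $\Delta_\pi\le2\psi_k(\Delta_\pi,\Phi)$. We may assume $\log(2/\delta)\le n$, since $G\le1$. The claim follows.
\end{proof}

Since $\Phi_k\le\psi_k$, inequality \eqref{eq:twin} reduces both Theorem~\ref{thm:one}(a) and Theorem~\ref{thm:deep}(a) to the hypothesis of Lemma~\ref{lem:red}. Below, $s$ differs from $\tilde S$ on a set $T$ with $|T|\le t$. The feature matrices of $s$ and $\tilde S$ are $X$ and $\tilde X$, so $\|X-\tilde X\|_{\rm F}\le2\sqrt t$. A tilde marks a quantity computed from $\tilde S$.

\paragraph{Part (a).} Let $Z=\Bo XW_1$ and
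\[
\zeta_j(z)=\int\ell(z+B_{jj}xW_1,y)\dif\pi(x,y)-\ell(z+B_{jj}\tilde X_jW_1,\tilde Y_j).
\]
Then $\xi_j(\tilde S)=\zeta_j(\tilde Z_j)$ and $\xi_j(s)\le\zeta_j(Z_j)+1\{j\in T\}$. The gradient of $\zeta_j$ is $2$-Lipschitz. Let $g$ have rows $g_j=\nabla\zeta_j(\tilde Z_j)$, and put $F=\Bo g$. The rows of $D=(X-\tilde X)W_1$ have norm at most $2$ and vanish outside $T$. Taylor's theorem gives
\[
\sum_j\xi_j(s)\le t+M_0+\langle g,\Bo D\rangle+\|\Bo D\|_{\rm F}^2\le5t+M_0+2\sum_{m\in T}\|F_m\| .
\]

Since $\tilde Z_j$ does not depend on $\tilde S_j$, we have $\E g_j=0$, and so $\E F_m=0$. Changing $\tilde S_i$ changes $g_i$ by at most $2$, and each other $g_j$ by at most $4\Bo_{ji}$. It therefore changes $F_m$ by at most $2\Bo_{mi}+4(\Bo\Bo)_{mi}$. As a vector indexed by $i$, this has norm at most $6\beta_m$. The Efron--Stein inequality gives $\E\|F_m\|\le5$, and McDiarmid's inequality gives
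\[
\mathbb P(\|F_m\|>5+x)\le e^{-x^2/(18\beta_m^2)}.
\]
Integrating over $x>u$ yields $\E(\|F_m\|-5-u)_+\le9\beta_m^2e^{-u^2/18}/u$. Choose $u=\sqrt{18\log(e+n\Phi/t)}$. Then
\[
\E\max_{|T|\le t}\sum_{m\in T}\|F_m\|\le t(5+u)+\frac{9n\Phi}{u\,(e+n\Phi/t)}\le t(8+u).
\]
Hence $\E M_t\le Ct\sqrt{\log(e+n\Phi/t)}$, as required.

\paragraph{Part (b).} We first show that a gap of order $\varepsilon$ is attained at every depth. Suppose that all features and weights equal the scalar $1$. Then $f=B^k\one$, and counting walks shows that the twin of $j$ has output
\begin{equation}\label{eq:mono}
f^+\ge f_j,\qquad\text{and}\qquad f^+\ge f_j+\beta_j^2(B^{k-2}\one)_j\quad\text{if }k\ge2 .
\end{equation}
Take a clique with $n_0\ge1+1/\nu$ nodes, all labeled $+1$, and let $\pi$ be the point mass at $(1,-1)$. Then $f=\one$, $\varepsilon_0=1$, $\nu_0\le\nu$ and $\gamma_0\ge\tanh(1/2)$. Lemma~\ref{lem:gadget} gives a gap of at least $\varepsilon/10$. This proves (b) when $\nu<4\varepsilon$.

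If $\nu\ge4\varepsilon$, take a star with $m=\lfloor\log_4(\nu/\varepsilon)\rfloor$ leaves, and let $W_1=1$. Under $\pi$ the feature is $0$ and the label is uniform. The leaves are i.i.d.\ with law $\pi$. The center arrives last and has an independent uniform label. Its feature is $1$ if all leaves have label $+1$, and $0$ otherwise. Then $\varepsilon_0=2^{-m}/(m+1)$ and $\nu_0\le1$.

For $\theta=0$ the loss is
\begin{equation}\label{eq:tanh}
\ell(z,y)=\tfrac12-\tfrac12\,y\tanh(z/2).
\end{equation}
So the new node and the center have expected loss $1/2$. The edges have a common weight $b\in[1/(2\sqrt m),1]$, and therefore
\[
\gamma_0=\varepsilon_0\,\frac m2\tanh(b/2)\ge\varepsilon_0\frac{\sqrt m}{10}.
\]
Finally, $\varepsilon/\varepsilon_0\le4^m\varepsilon\le\nu\le\min(1,\nu/\nu_0)$. Lemma~\ref{lem:gadget} gives the gap $\varepsilon\sqrt m/40$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:deep}(a)}

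The following lemma limits what one ReLU layer can extract from the messages it receives.

\begin{lemma}\label{lem:relu}
Fix $I\subseteq[n]$, bounded maps $\alpha_j:\mathcal Z\to\R^h$, vectors $v_j\in\R^K$, and $W\in\R^{h\times K}$ with $\|W\|\le1$. For $s'=(x,y)$, $D\in\R^{n\times h}$ and $D'\in\R^{n\times K}$, let
\[
\lambda_j(s';D,D')=\ell\Big(B_{jj}\,\phi\big(\alpha_j(s')+(\Bo D)_j\big)W+v_j+(\Bo D')_j,\ y\Big).
\]
Then
\[
\E\sup_{\|D\|_{\rm F},\|D'\|_{\rm F}\le\rho}\ \sum_{j\in I}\Big[\int\lambda_j(\cdot\,;D,D')\dif\pi-\lambda_j(\tilde S_j;D,D')\Big]\le6K\rho\sqrt{n\Phi}.
\]
\end{lemma}
\begin{proof}
Symmetrize, condition on $\tilde S$, and apply \eqref{eq:maurer}. This costs a factor $2\sqrt2$ and leaves a signed sum of the coordinates of the first argument of $\ell$. Extend the signs by zero outside $I$.

The terms $v_j$ have mean zero. The terms with $D'$ contribute at most $\rho\,\E\|\Bo\sigma\|_{\rm F}\le\rho\sqrt{Kn\Phi}$. For the remaining terms, fix an output coordinate $o$ and a number $\mu>0$. Adding $\mu(\rho^2-\|D\|_{\rm F}^2)\ge0$ separates the columns of $D$, so the contribution of $o$ is at most
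\[
\mu\rho^2+\sum_{i=1}^h\E\sup_{u\in\R^n}\Big[W_{io}\sum_j\sigma_{jo}B_{jj}\,\phi\big(\alpha_j(\tilde S_j)_i+(\Bo u)_j\big)-\mu\|u\|^2\Big].
\]
By \eqref{eq:mz}, the $i$-th expectation is at most
\[
\E\sup_u\big[W_{io}\langle\Bo\sigma_{\cdot o},u\rangle-\mu\|u\|^2\big]\le\frac{W_{io}^2\,n\Phi}{4\mu}.
\]
Since $\sum_iW_{io}^2\le1$, the best choice of $\mu$ gives $\rho\sqrt{n\Phi}$. The total is at most $2\sqrt2(K+\sqrt K)\rho\sqrt{n\Phi}$.
\end{proof}

We now verify the hypothesis of Lemma~\ref{lem:red} in three cases.

\paragraph{Case 1: $k=2$, or $B=\hat A$ and $k\ge2$.} We show that $\E M_t\le CK(t+n\Phi)$. Let $Z=\Bo XW_1$ and $U=\Bo H^{k-1}W_k$. Define
\[
L_j(z,v;x,y)=\ell\big(B_{jj}\,\phi(B_{jj}xW_1+z)W_2+v,\ y\big),
\]
which is to be read as $\ell(v,y)$ when $B=\hat A$. Then $\ell_j(w,s)=L_j(Z_j,U_j;s_j)$. Put
\[
\zeta_j(z,v)=\int L_j(z,v;\cdot)\dif\pi-L_j(z,v;\tilde S_j).
\]
Replacing $s_j$ leaves $Z_j$ unchanged and moves $U_j$ by at most $2(\Bo B^{k-1})_{jj}$. In the present case this equals $2b_j^\top B^{k-2}b_j\le2\beta_j^2$. Consequently,
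\begin{equation}\label{eq:c1}
\sum_j\xi_j(s)\le M_0+t+4n\Phi+\sum_j\big[\zeta_j(Z_j,U_j)-\zeta_j(\tilde Z_j,\tilde U_j)\big].
\end{equation}

By \eqref{eq:lip}, $Z-\tilde Z=\Bo D$ and $U-\tilde U=\Bo D'$ with $\|D\|_{\rm F},\|D'\|_{\rm F}\le2\sqrt t$. Let $\bar Z=\E\tilde Z$ and $\bar U=\E\tilde U$. The Efron--Stein inequality, applied to each row, gives
\[
\E\|\tilde Z-\bar Z\|_{\rm F}^2\le2n\Phi,\qquad\E\|\tilde U-\bar U\|_{\rm F}^2\le2\|\Bo B^{k-1}\|_{\rm F}^2\le2n\Phi .
\]
The gradient $\nabla_v\zeta_j$ is $2$-Lipschitz in each of $z$ and $v$. Let $g_j=\nabla_v\zeta_j(\bar Z_j,\bar U_j)$. Then
\begin{align*}
\zeta_j(Z_j,U_j)-\zeta_j(\tilde Z_j,U_j)&\le\big[\zeta_j(Z_j,\bar U_j)-\zeta_j(\tilde Z_j,\bar U_j)\big]+2\|Z_j-\tilde Z_j\|\,\|U_j-\bar U_j\|,\\
\zeta_j(\tilde Z_j,U_j)-\zeta_j(\tilde Z_j,\tilde U_j)&\le\langle g_j,U_j-\tilde U_j\rangle\\
&\quad+2\big(\|\tilde Z_j-\bar Z_j\|+\|\tilde U_j-\bar U_j\|+\|U_j-\tilde U_j\|\big)\|U_j-\tilde U_j\|.
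\end{align*}
We sum over $j$ and bound the three kinds of terms on the right, uniformly in $s$.

The products of norms add up to at most $C(t+\|\tilde Z-\bar Z\|_{\rm F}^2+\|\tilde U-\bar U\|_{\rm F}^2)$. This has expectation $O(t+n\Phi)$.

The inner products add up to at most $2\sqrt t\,\|\Bo g\|_{\rm F}$. The $g_j$ are independent and centered, with norm at most $2$. The expectation is therefore at most $4\sqrt{tn\Phi}$.

For the brackets, let $I=\{j:B_{jj}>\beta_j\}$. Since $\zeta_j$ is $2B_{jj}$-Lipschitz in $z$, the nodes outside $I$ contribute at most $2\sum_j\beta_j\|Z_j-\tilde Z_j\|\le4\sqrt{tn\Phi}$. If $B=\hat A$, then $I$ is empty. If $B=\tilde A$, then $I$ is an independent set. Indeed, for adjacent nodes with $B_{ii}\le B_{jj}$ we have $\beta_i\ge B_{ij}=\sqrt{B_{ii}B_{jj}}\ge B_{ii}$. Conditioning on the entries of $\tilde S$ outside $I$ therefore fixes $\tilde Z_j$ for all $j\in I$. Each $\zeta_j(\tilde Z_j,\bar U_j)$ then has mean zero. Apply Lemma~\ref{lem:relu} with $\alpha_j(x,y)=B_{jj}xW_1+\tilde Z_j$, $v_j=\bar U_j$, $W=W_2$ and $\rho=2\sqrt t$. It bounds the expected contribution of $I$ by $12K\sqrt{tn\Phi}$.

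Inserting these bounds into \eqref{eq:c1} proves the claim, because $2\sqrt{tn\Phi}\le t+n\Phi$.

\paragraph{Case 2: $B=\tilde A$ and $k\ge4$.} With the constants $c_i$ from the proof of Lemma~\ref{lem:red}, at any depth we have
\begin{equation}\label{eq:c2}
\E M_t\le\E M_0+\max_{|T|\le t}\sum_{i\in T}c_i\le5\sqrt{nt}.
\end{equation}

\paragraph{Case 3: $B=\tilde A$ and $k=3$.} Use Lemma~\ref{lem:relu} with $I=[n]$, $W=W_3$, $v_j=0$, and $\alpha_j(x,y)=B_{jj}\,\phi(B_{jj}xW_1)W_2$. Compute $D=H^1W_2$ and $D'=H^2W_3$ from $s$. Both have Frobenius norm at most $\sqrt n$.

For any $s'\in\mathcal Z$, the values $\ell_j(w,s^{j\leftarrow s'})$ and $\lambda_j(s';D,D')$ differ for two reasons. First, $\alpha_j$ omits the neighbors of $j$ in the first layer. This costs at most
\[
B_{jj}^2(\Bo\one)_j\le B_{jj}\sqrt{\deg j}\,\beta_j\le\beta_j .
\]
Second, replacing $s_j$ moves $(\Bo H^l)_j$ by at most $2(\Bo B^l)_{jj}\le2\beta_j$, for $l=1,2$. The total difference is at most $5\beta_j$. Hence
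\[
\sum_j\xi_j(s)\le10\sum_j\beta_j+t+\sum_j\Big[\int\lambda_j(\cdot\,;D,D')\dif\pi-\lambda_j(\tilde S_j;D,D')\Big].
\]
Since $\sum_j\beta_j\le n\sqrt\Phi$, the lemma gives $\E M_t\le t+16Kn\sqrt\Phi$. Combining this with \eqref{eq:c2} yields $\E M_t\le t+16K\sqrt{n\min(t,n\Phi)}$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}(b)}

It suffices to attain each term of $\psi_k$ separately. The term $\varepsilon$ was attained in the proof of Theorem~\ref{thm:one}(b).

\paragraph{The terms $\nu$ and $\nu^{2/3}$.} Let all features and weights equal $1$, and let all labels equal $-1$, including that of the new node. Then $\varepsilon_0=0$, and the loss increases with the output. By \eqref{eq:mono}, every node contributes a nonnegative amount to the gap.

For $k=2$, take a single edge. Then $f=\one$, $f^+\ge5/4$ and $\nu_0=1$. So $\gamma_0$ is at least an absolute constant, and Lemma~\ref{lem:gadget} gives a gap of order $\nu$.

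For $k\ge3$, let $m=\lceil(3/\nu)^{1/3}\rceil\ge2$. Take a clique of $m^3$ hubs and split it into $m^2$ groups of size $m$. Join each group completely to its own set of $m^3$ further nodes. Hubs have degree $2m^3-1$ and the other nodes have degree $m$, so
\[
\nu_0\le\frac{1+2m^2}{m^5}\le\nu .
\]
An edge from a hub to a non-hub has weight at least $1/(2m^2)$. The edges from a hub to the other hubs have total weight at least $1/3$. Every hub $j$ therefore satisfies $\beta_j^2\ge1/(4m)$ and $(B^{k-2}\one)_j\ge3^{3-k}m/2$. By \eqref{eq:mono}, its twin has $f^+\ge f_j+3^{3-k}/8$.

Let $\theta$ be the common output of the hubs. They form a fraction at least $1/(2m^2)$ of the nodes, so $\gamma_0\ge c_k/m^2$. Lemma~\ref{lem:gadget} gives a gap of order $\nu^{2/3}$.

\paragraph{The square roots: graphs and data.} Let $B=\tilde A$. We use two graphs. Each has $h$ centers, and each center has $m$ leaves of its own. Let $J=hm$ be the number of leaves.
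\begin{itemize}
\item For $k=3$, take a star. Thus $h=1$, and we call the center the \emph{sender}. Put $l=1$.
\item For $k\ge4$, take $m\ge h\ge17$. Add $3m$ \emph{senders}, each adjacent to all $h$ centers. Put $l=2$.
\end{itemize}
Features lie in $\R^J\oplus\R^{2^J}$, where the coordinates of the second summand are indexed by tables $\tau\in\{0,1\}^J$. Under $\pi$, the feature is $(e_\iota,0)$ for a uniform address $\iota\in[J]$, and the label is an independent uniform sign.

The leaves arrive first and are i.i.d.\ with law $\pi$. Let $\iota_j$ be the address of leaf $j$. Define the table $\tau$ by setting $\tau_i=1$ exactly when a single leaf has address $i$ and that leaf has label $+1$. Then $\tau_{\iota_j}=1$ implies $Y_j=1$, and
\begin{equation}\label{eq:hit}
\mathbb P(\tau_{\iota_j}=1)=\tfrac12(1-1/J)^{J-1}\ge\frac1{2e}.
\end{equation}
Every sender has feature $(0,e_\tau)$. In the second graph the centers have feature $0$. All non-leaves have independent uniform labels. Direct calculation gives
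\[
\varepsilon_0,\nu_0\le\frac2m\quad\text{for the star},\qquad\varepsilon_0\le\frac4h,\ \ \nu_0\le\frac1m\quad\text{for the second graph}.
\]

If $l=2$, let $W_1$ be the identity, so that $H^1=BX$. In both cases layer $l$ receives $B^lX$, which we write as $(U,V)$ according to the two summands. We claim that every leaf $j$ satisfies
\begin{equation}\label{eq:margin}
V_j=re_\tau,\qquad U_{j,\iota_j}-\sum_{i\ne\iota_j}U_{j,i}\ge r,
\end{equation}
for a number $r$ that does not depend on $j$. In the star, $U_j=e_{\iota_j}/2$ and $r=1/\sqrt{2(m+1)}\le1/2$. In the second graph,
\[
U_j=\frac14e_{\iota_j}+\frac1{2(4m+1)}\sum_{j'}e_{\iota_{j'}},\qquad r=\frac{3m}{(4m+1)\sqrt{2(h+1)}}\le\frac18,
\]
where $j'$ runs over the $m$ leaves with the same center as $j$. This proves \eqref{eq:margin}.

\paragraph{The square roots: the lookup network.} Let $N=4^J$. For $v\in\mathbb F_2^J\times\mathbb F_2^J$, let $\chi_v\in\R^N$ have entries $N^{-1/2}(-1)^{\langle v,z\rangle}$. These vectors are orthonormal. Define linear isometries by $e_i\mapsto\chi_{(0,e_i)}$ and $e_{\tau'}\mapsto\chi_{(\tau',0)}$, and let $u_j$ and $v_j$ be the images of $U_j$ and $V_j$. The weights are as follows.
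\begin{itemize}
\item $W_l$ maps $(U_j,V_j)$ to $\frac12(u_j+v_j,\,-u_j-v_j,\,u_j-v_j,\,v_j-u_j)$. This is an isometry.
\item $W_{l+1}$ maps $(g_1,g_2,g_3,g_4)$ to $\frac12(g_1+g_2-g_3-g_4)\Pi$. Here $\Pi$ is the orthogonal projection onto the span of all $\chi_{(\tau',e_i)}$ with $\tau'_i=1$.
\item $W_{l+2}=\one/\sqrt N$, and any further weights equal the scalar $1$.
\end{itemize}
All these weights have norm at most one, and none depends on the data. The output is
\[
f=B^{k-l-1}\phi(B\Psi\Pi)\,\one/\sqrt N,
\]
where the rows of $\Psi$ are given entrywise by
\[
\Psi_j=\tfrac14\big(|u_j+v_j|-|u_j-v_j|\big)=\tfrac12\,{\rm sign}(u_jv_j)\min(|u_j|,|v_j|).
\]
The map $\Psi\mapsto f$ sends $0$ to $0$ and is $1$-Lipschitz from the Frobenius norm to the Euclidean norm.

Let $j$ be a leaf. By \eqref{eq:margin}, $u_j$ has the signs of $\chi_{(0,e_{\iota_j})}$, and $|u_j|\ge|v_j|$ entrywise. Therefore
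\[
\Psi_j=\frac r2\,\chi_{(\tau,e_{\iota_j})},\qquad\Psi_j\Pi=\tau_{\iota_j}\Psi_j .
\]
So the projection reads the table at the address of $j$.

Let $\Psi'$ be $\Psi$ with the rows of non-leaves set to zero, and let $f'$ be the corresponding output. Leaves are pairwise non-adjacent and have self-loops of weight $1/2$. Half the entries of $\chi_v$ are positive when $v\ne0$. Hence the entry of $\phi(B\Psi'\Pi)\one/\sqrt N$ at leaf $j$ is $r\tau_{\iota_j}/8$. Each further multiplication by $B$ halves the entry of a leaf and adds a nonnegative amount that depends only on its center. Thus
\[
f'_j=\mu\,\tau_{\iota_j}+\omega_{{\rm center}(j)},\qquad\mu=2^{l-k-2}r,\qquad\omega\ge0 .
\]
Since $\|f'\|\le\|\Psi'\|_{\rm F}=r\sqrt{hm}/2$, every $\omega$ is at most $r\sqrt h/2\le1$.

\paragraph{The square roots: the gap.} The labels of the new node and of the non-leaves are uniform and independent of all features. By \eqref{eq:tanh},
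\[
2n_0\gamma_0=\sum_{j\text{ leaf}}\E\big[Y_j\tanh(f_j/2)\big].
\]
Replacing $f$ by $f'$ changes the right side by at most $\sqrt J\,\E\|\Psi-\Psi'\|_{\rm F}$. The derivative of $\tanh(x/2)$ is at least $1/5$ on $[0,2]$, so
\[
Y_j\tanh(f'_j/2)\ge Y_j\tanh(\omega_{{\rm center}(j)}/2)+\mu\,\tau_{\iota_j}/5 .
\]
The sum of the leaf labels at one center has expected absolute value at most $\sqrt m$. With \eqref{eq:hit}, we obtain
\begin{equation}\label{eq:final}
2n_0\gamma_0\ge\frac{\mu hm}{10e}-rh\sqrt{hm}-\sqrt{hm}\;\E\|\Psi-\Psi'\|_{\rm F}.
\end{equation}
To bound the last term, note that $\|\Psi_i\|\le\min(\|U_i\|,\|V_i\|)$ for every node $i$.

In the star, the center has $\|V_i\|=1/(m+1)$. The first term of \eqref{eq:final} has order $\sqrt m$, and the other two are bounded. So $\gamma_0\ge c/\sqrt m$ whenever $m$ is at least an absolute constant $m_0$. Take $m=\max(m_0,\lceil2/\min(\varepsilon,\nu)\rceil)$. Lemma~\ref{lem:gadget} gives a gap of order $\sqrt{\min(\varepsilon,\nu)}$ at depth three.

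In the second graph, $U_i=\sum_{j\text{ leaf}}(B^2)_{ij}\,e_{\iota_j}$. The addresses are independent and uniform on $[J]$, so
\[
\E\|U_i\|^2\le\sum_{j\text{ leaf}}(B^2)_{ij}^2+\frac1J\Big(\sum_{j\text{ leaf}}(B^2)_{ij}\Big)^2\le2\sum_{j\text{ leaf}}(B^2)_{ij}^2 .
\]
For a center $i$, we have $(B^2)_{ij}^2\le1/(8m)$ at its own leaves and $(B^2)_{ij}=0$ at the other leaves. For a sender $i$, we have $(B^2)_{ij}^2\le1/(32hm^2)$ at every leaf. Summing gives $\E\|\Psi-\Psi'\|_{\rm F}^2\le h$.

Fix $h=\max(17,\lceil4/\varepsilon\rceil)$. The first term of \eqref{eq:final} is at least $c_k\sqrt h\,m$, while the other two are $O(\sqrt m)$ as $m\to\infty$. Also $n_0\le2hm$. For a sufficiently large $m\ge\max(h,1/\nu)$, we therefore have $\gamma_0\ge c'_k/\sqrt h$. Lemma~\ref{lem:gadget} gives a gap of order $\sqrt\varepsilon$ at every depth $k\ge4$. \qed

\subsection{Proof of Corollary~\ref{cor}}

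Let $\rho=(\log n/n)^{1/(d+2)}$. Round all features to a $\rho$-net of the unit ball with at most $(3/\rho)^d$ points, and keep the original filtration. By \eqref{eq:lip}, this changes $G(w)$ by at most $2\rho\,\one^\top B^k\one/n\le2\rho$. It does not increase $\Delta$.

The rounded data take values in a set of size $N\le|\mathcal Y|(3/\rho)^d$. There are at most $(n+1)^N$ laws on this set whose masses are multiples of $1/n$. One of them, $\pi$, lies within total variation distance $N/n$ of the rounded $p_{n+1}$. For this $\pi$, the rounded process has $\Delta_\pi\le\Delta+2N/n$.

The hypothesis of Lemma~\ref{lem:red} has been verified for every $k$ and $\pi$. Apply the lemma to each of these laws with confidence parameter $\delta/(n+1)^N$, and use \eqref{eq:psi}. With probability at least $1-\delta$, every $Q$ satisfies
\[
\E_QG\le C\psi_k(\Delta,\Phi)+C\sqrt{\Lambda/n}+2\rho+C\Big(\frac Nn+\sqrt{\frac{N\log(n+1)}{n}}\Big).
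\]
The last two terms are at most $C'\rho$, and \eqref{eq:twin} completes the proof. \qed

\end{document}
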